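\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dt}{\delta_t^{+}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{\bf A Short Error Analysis of the $\theta$-Scheme for the Viscous
Burgers' Equation with Nonlinear Neumann Boundary Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error estimate of Singh and Kundu
for their finite difference $\theta$-scheme for Burgers' equation with cubic
Neumann feedback. As in their work, $\theta\in[\frac12,1]$, the exact solution
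is of class $C^{4,3}$ up to a final time $T$, and the time step $k$ lies below
a threshold independent of the mesh size $h$. The proof rests on one
monotonicity inequality and needs no a priori $H^1$ or $L^\infty$ stability
theory. The feedback gains are arbitrary positive numbers, and the
Crank--Nicolson case is included. The same argument gives the order
$h^2+(\theta-\frac12)k+k^2$ in the discrete $L^2$-, $H^1$- and
$L^\infty$-norms and for the control inputs, with a constant depending on the
solution and on $T$. For $\theta>\frac12$ and small $k$ we also prove an
exponentially weighted bound in terms of the truncation error, with a constant
independent of $T$.
\end{abstract}

\section{Introduction}

Let $y$ solve the viscous Burgers' equation $y_t-\nu y_{xx}+yy_x=0$ on
$(0,1)$, with $\nu>0$, and let the constant $w_d\ge0$ be the state to which
$y$ is to be steered. Under Neumann feedback, the deviation $w=y-w_d$
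satisfies
\begin{align}
 w_t-\nu w_{xx}+(w_d+w)w_x&=0, && 0<x<1,\ t>0, \label{pde}\\
 \nu w_x(0,t)=G_0(w(0,t)),\qquad \nu w_x(1,t)&=-G_1(w(1,t)), && t>0,\label{bc}
\end{align}
where, for given gains $c_0,c_1>0$,
\[
 G_j(s)=(c_j+w_d)s+\frac{2}{9c_j}s^3,\qquad j=0,1 .
\]

Global stabilization by cubic boundary feedback goes back to Krsti\'c
\cite{Krstic}. Kundu and Pani \cite{KP} analyzed a semidiscrete finite element
method for \eqref{pde}--\eqref{bc}. In \cite{SK}, Singh and Kundu introduced
the difference scheme studied here. Their main result
\cite[Theorem~4.1]{SK} bounds the error by the truncation error for
$\theta\in[\frac12,1]$. Its proof uses a priori $L^2$, $H^1$ and $L^\infty$
estimates for the discrete solution, and it needs gains that are large compared
with a solution-dependent constant. It also passes from the time level
$n+\theta$ to the level $n+1$ by an inequality whose remainder can be absorbed
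only if $\theta^2>2(1-\theta)^2$, that is, $\theta>2-\sqrt2$. This threshold
appears explicitly in the same authors' finite element study \cite{SKfem}. There
the gains are again restricted, and the $H^1$ stability bound assumes $k=O(h)$.

The main points of the present paper are the following.
\begin{itemize}
\item The cubic feedback dominates the convective boundary flux for the
\emph{difference} of any two states, whatever their size
(Lemma~\ref{mono}). Existence, stability and the $L^2$ error bound follow from
this one inequality.
\item For smooth solutions and small $k$, one more test function gives
\cite[Theorem~4.1]{SK} for all $\theta\in[\frac12,1]$, with no condition on
the gains or on $k/h$ (Theorem~\ref{main}; Remark~\ref{compare} matches the two
statements). It also gives the second order in space that was observed
numerically, but left unexplained, in \cite{SK}.
\item As in \cite{SK}, the constant in that theorem depends on $T$. For
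$\theta>\frac12$ and small $k$, Theorem~\ref{uniform} gives an exponentially
weighted bound whose constant does not.
\end{itemize}

The general tools are classical. We read the difference scheme as a lumped mass
Galerkin method \cite[Chapter~15]{Thomee} and treat boundary residuals as flux
errors \cite{Samarskii}. Axelsson \cite{Axelsson} used monotonicity to obtain
long-time error bounds for $\theta$-methods. The use of Young's inequality in
Lemma~\ref{mono} extends the Lyapunov computation of \cite{Krstic,KP,SK} from
one state to two. Inequality \eqref{trick} is a variant of the known device of
arguing separately for $k\le h$ and $h\le k$; see, e.g., \cite{SunWang}.

We use the following conventions.
\begin{itemize}
\item $w$ is a solution of \eqref{pde}--\eqref{bc} in
$C^{4,3}([0,1],[0,T])$, that is, $\partial_x^a\partial_t^bw$ is continuous on
$[0,1]\times[0,T]$ for $a\le4$ and $b\le3$.
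\item Always $\theta\in[\frac12,1]$, the index $j$ runs over the endpoints
$0$ and $1$, and
\[
 \mu:=\min\Big\{\nu,\frac{c_0+w_d}{2},\frac{c_1+3w_d}{2}\Big\},\qquad
 \Lambda:=\max_{0\le t\le T}\norm{w_x(\cdot,t)}_{L^2}.
\]
\item The constant $C$ and the constants in $O(\cdot)$ may depend on
$\nu,c_0,c_1,w_d,w$ and $T$. They do not depend on $h$, $k$, $\theta$ or the
discrete solution.
\end{itemize}

Section~2 describes the scheme and its consistency. Section~3 proves the
monotonicity inequality, existence and stability. Section~4 contains the error
analysis.

\section{Fully Discrete Scheme}

Let $h=1/N$, $x_i=ih$, $k=T/M$ and $t_n=nk$. We identify a grid function
$V=(V_0,\dots,V_N)$ with its piecewise linear interpolant, and call the space of
these functions $H$. Thus $V(0)=V_0$, $V(1)=V_N$, and $V'=(V_i-V_{i-1})/h$ on
$(x_{i-1},x_i)$. For any sequence $(z^n)$, put
\[
 \dt z^n:=\frac{z^{n+1}-z^n}{k},\qquad z^{n+\theta}:=\theta z^{n+1}+(1-\theta)z^n .
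\]
Let $\delta_xV_i$ be the forward difference quotient for $i=0$, the central one
for $0<i<N$, and the backward one for $i=N$. Define $F:H\to H$ by
\[
 F(V)_i:=\begin{cases}
 \frac2h\big(G_0(V_0)-\nu\delta_xV_0\big)+\big(w_d+\frac{2V_0+V_1}{3}\big)\delta_xV_0, & i=0,\\[2mm]
 -\nu\frac{V_{i+1}-2V_i+V_{i-1}}{h^2}+\big(w_d+\frac{V_{i-1}+V_i+V_{i+1}}{3}\big)\delta_xV_i, & 0<i<N,\\[2mm]
 \frac2h\big(G_1(V_N)+\nu\delta_xV_N\big)+\big(w_d+\frac{2V_N+V_{N-1}}{3}\big)\delta_xV_N, & i=N.
 \end{cases}
\]
With $w^n\in H$ the interpolant of $w(\cdot,t_n)$, the scheme \cite[(2.4)]{SK}
reads
\begin{equation}\label{scheme}
 \dt W^n+F(W^{n+\theta})=0\quad(0\le n<M),\qquad W^0=w^0 .
\end{equation}

On $H$ we use the inner product and norms
\[
 (v,\chi):=\frac h2v_0\chi_0+h\sum_{i=1}^{N-1}v_i\chi_i+\frac h2v_N\chi_N,\qquad
 \norm v^2:=(v,v),\qquad
 \tn v^2:=\norm{v'}_{L^2}^2+\sum_jv(j)^2,
\]
and the dual norm $\norm v_*:=\max\{(v,\chi):\tn\chi\le1\}$. They satisfy
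\begin{equation}\label{norms}
 \norm v_{L^2}\le\norm v\le\norm v_\infty\le\tn v,\qquad
 h\norm v_\infty^2\le2\norm v^2,\qquad
 \norm v_\infty^2\le3\norm v\,\tn v .
\end{equation}
These follow from the definition of $\norm v$, the convexity of $v^2$ on each
cell, and the bounds $2|v(x)|\le|v(0)|+|v(1)|+\norm{v'}_{L^2}$ and
$v(x)^2\le\norm v_{L^2}^2+2\norm v_{L^2}\norm{v'}_{L^2}$. In particular,
$\norm v_*\le\norm v$.

The next lemma lets us use calculus in place of summation formulas.

\begin{lemma}\label{galerkin}
For $V,\chi\in H$,
\[
 (F(V),\chi)=\int_0^1\big(\nu V'\chi'+(w_d+V)V'\chi\big)\,dx+\sum_jG_j(V(j))\chi(j).
\]
\end{lemma}

\begin{proof}
It suffices to take for $\chi$ the hat function at $x_i$. On the cell between
$x_i$ and $x_{i\pm1}$ the slope $V'$ is constant, and the integrals of $\chi'$,
$\chi$ and $V\chi$ are $\mp1$, $h/2$ and $h(2V_i+V_{i\pm1})/6$. Add the
contributions of the one or two cells that meet at $x_i$.
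\end{proof}

\subsection{Consistency}

As in \cite[(4.1)]{SK}, the truncation error is
$T^{n+\theta}:=\dt w^n+F(w^{n+\theta})$. Put
\[
 \rho:=h^2+(\theta-\tfrac12)k+k^2 .
\]

\begin{lemma}\label{consistency}
There are $R^n\in H$ and $\sigma_j^n\in\mathbb R$ such that
\begin{equation}\label{split}
 (T^{n+\theta},\chi)=(R^n,\chi)+\sum_j\sigma_j^n\chi(j)\qquad(\chi\in H,\ 0\le n<M),
\end{equation}
and $\norm{R^n}$, $\sigma_j^n$ and $\dt\sigma_j^n$ (the last for $n<M-1$) are
$O(\rho)$.
\end{lemma}

\begin{proof}
Let $r(t)=w_t+F(w)\in H$, computed from the nodal values at time $t$, and let
$r^n=r(t_n)$. Then
\begin{equation}\label{three}
 T^{n+\theta}=\big[\dt w^n-(w_t)^{n+\theta}\big]+r^{n+\theta}
 +\big[F(w^{n+\theta})-F(w)^{n+\theta}\big].
\end{equation}
By Taylor's formula, the first bracket is $O((\theta-\frac12)k+k^2)$, and
$r_i=O(h^2)$ for $0<i<N$. At $x=0$, equations \eqref{pde}--\eqref{bc} give
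\[
 r_0=\nu\Big(w_{xx}-\frac2h(\delta_xw_0-w_x)\Big)
 +\Big(w_d+\frac{2w_0+w_1}3\Big)\delta_xw_0-(w_d+w)w_x,
\]
where $w_i=w(x_i,t)$. Hence $r_0$ and $\partial_tr_0$ are $O(h)$, and the same
holds for $r_N$.

In the last bracket of \eqref{three} the linear part of $F$ cancels. Its
quadratic part $\phi$ contributes $-\theta(1-\theta)k^2\phi(\dt w^n)=O(k^2)$.
Its cubic part contributes $\frac2h\eta_j^n$ at the endpoint $j$, where, with
$s^n=w(j,t_n)$,
\[
 \eta_j^n=-\frac{2\theta(1-\theta)}{9c_j}\,k^2(\dt s^n)^2
 \big((1+\theta)s^{n+1}+(2-\theta)s^n\big).
\]
Both $\eta_j^n$ and $\dt\eta_j^n$ are $O(k^2)$. Take
$\sigma_j^n=\frac h2r^{n+\theta}(j)+\eta_j^n$ and collect the other terms in
$R^n$.
\end{proof}

\begin{remark}
For $\theta<1$ the boundary values of $T^{n+\theta}$ thus contain a term of size
$k^2/h$, which is not listed in \cite[(2.6)]{SK}. The form \eqref{split} will
show that it does not affect the order of convergence.
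\end{remark}

\section{Existence and Stability}

The following inequality is the basis of the analysis.

\begin{lemma}\label{mono}
For $u,v\in H$ and $z=u-v$,
\[
 (F(u)-F(v),z)\ge\mu\tn z^2+\sum_j\frac{z(j)^4}{24c_j}
 -\frac12\min\{\norm{u'}_{L^2},\norm{v'}_{L^2}\}\,\norm z\,\tn z .
\]
In particular, $(F(u),u)\ge\mu\tn u^2$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{galerkin}. Since $uu'-vv'=(uz-\frac12z^2)'$, the convective
term is
\[
 \int_0^1\big(w_dz+uz-\tfrac12z^2\big)'z\,dx
 =\frac12\int_0^1u'z^2\,dx+\Big[\Big(\frac{w_d}2+\frac{u+2v}6\Big)z^2\Big]_0^1 .
\]
At the endpoint $j$, the feedback term is $(c_j+w_d+\frac2{9c_j}Q)z^2$ with
$Q=u^2+uv+v^2$. From
\[
 4Q=(u+2v)^2+3u^2=z^2+3(u+v)^2
\]
we get $Q\ge z^2/4$ and
$\frac16|u+2v|\le\frac13\sqrt Q\le\frac{c_j}2+\frac Q{18c_j}$. So the total
coefficient of $z(j)^2$ is at least
\[
 \frac{c_j}2+w_d\mp\frac{w_d}2+\frac Q{6c_j}\ \ge\ \mu+\frac{z(j)^2}{24c_j},
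\]
with the upper sign for $j=0$. Finally,
$|\int_0^1u'z^2dx|\le\norm{u'}_{L^2}\norm z\,\tn z$ by \eqref{norms}, and
$(F(u)-F(v),u-v)$ is symmetric in $u$ and $v$. The last claim is the case $v=0$.
\end{proof}

\subsection{Existence}

\begin{theorem}
The scheme \eqref{scheme} has a solution for all $h$ and $k$.
\end{theorem}

\begin{proof}
Given $W^n$, let $f(V)=V-W^n+\theta kF(V)$. By Lemma~\ref{mono}, $(f(V),V)>0$ on
the sphere $\norm V=\norm{W^n}+1$. By Brouwer's theorem, a continuous map of $H$
with this property has a zero $V$. Set $W^{n+1}=W^n+(V-W^n)/\theta$.
\end{proof}

From now on, $W$ is any solution of \eqref{scheme}.

\subsection{Exponential Stability Analysis}

For every symmetric bilinear form $b$ and every sequence $(z^n)$ in $H$,
\begin{equation}\label{identity}
 2b(\dt z^n,z^{n+\theta})=\dt b(z^n,z^n)+(2\theta-1)k\,b(\dt z^n,\dt z^n).
\end{equation}
Call $\alpha\ge0$ \emph{admissible} if
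\begin{equation}\label{admissible}
 \ee^{2\alpha k}\le\min\{1+\theta\mu k,\ 2\theta\}.
\end{equation}
The value $\alpha=0$ is always admissible, and Theorem~\ref{main} uses no other.
By convexity,
$\norm{z^{n+1}}^2\le\theta^{-1}\norm{z^{n+\theta}}^2+(1-\theta)k^2\norm{\dt z^n}^2$.
Multiplying this by $\ee^{2\alpha k}-1$ and using \eqref{identity}, we find for
admissible $\alpha$ that
\begin{equation}\label{decay}
 \ee^{2\alpha k}\norm{z^{n+1}}^2-\norm{z^n}^2
 \le2k(\dt z^n,z^{n+\theta})+k\mu\tn{z^{n+\theta}}^2 .
\end{equation}

\begin{lemma}\label{stability}
For admissible $\alpha$ and $0\le m\le M$,
\[
 \ee^{2\alpha t_m}\norm{W^m}^2+\mu k\sum_{n<m}\ee^{2\alpha t_n}\tn{W^{n+\theta}}^2\le\norm{W^0}^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{scheme} and Lemma~\ref{mono},
$(\dt W^n,W^{n+\theta})\le-\mu\tn{W^{n+\theta}}^2$. Insert this in
\eqref{decay}, multiply by $\ee^{2\alpha t_n}$, and sum.
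\end{proof}

\section{Error Analysis}

Let $e^n:=w^n-W^n$ and $E^n:=e^{n+\theta}$. Then
\begin{equation}\label{error}
 \dt e^n+F(w^{n+\theta})-F(W^{n+\theta})=T^{n+\theta},\qquad e^0=0 .
\end{equation}
Up to bounded coefficients, the quantity estimated in \cite[Theorem~4.1]{SK} is
\[
 \mathcal E_\alpha:=\norm{e^M}^2+k\sum_{n=1}^M\ee^{-2\alpha(t_M-t_n)}
 \Big(\tn{e^n}^2+\sum_je^n(j)^4\Big).
\]
We first bound its analogue at the intermediate time levels.

\begin{lemma}\label{L2}
Let $2k\Lambda^2\le\mu$ and let $\alpha$ be admissible. For $0\le m\le M$,
\[
 Y_m:=\ee^{2\alpha t_m}\norm{e^m}^2
 +k\sum_{n<m}\ee^{2\alpha t_n}\Big(\frac\mu2\tn{E^n}^2+\sum_j\frac{E^n(j)^4}{12c_j}\Big)
 \le Kk\sum_{n<m}\ee^{2\alpha t_n}\norm{T^{n+\theta}}_*^2,
\]
where $K=4\mu^{-1}\exp(4\mu^{-2}\norm{W^0}^2)$.
\end{lemma}

\begin{proof}
Put $\gamma_n=\mu^{-1}\min\{\norm{(w^{n+\theta})'}_{L^2}^2,\norm{(W^{n+\theta})'}_{L^2}^2\}$.
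Interpolation does not increase the $L^2$-norm of the derivative, so
$k\gamma_n\le k\Lambda^2/\mu\le\frac12$. By Lemma~\ref{stability},
$k\sum_n\gamma_n\le\mu^{-2}\norm{W^0}^2$.

Test \eqref{error} with $2E^n$. Lemma~\ref{mono} and Young's inequality give
\begin{align*}
 2(\dt e^n,E^n)+2\mu\tn{E^n}^2+\sum_j\frac{E^n(j)^4}{12c_j}
 &\le\big(\sqrt{\mu\gamma_n}\,\norm{E^n}+2\norm{T^{n+\theta}}_*\big)\tn{E^n}\\
 &\le\frac\mu2\tn{E^n}^2+\gamma_n\norm{E^n}^2+\frac4\mu\norm{T^{n+\theta}}_*^2 .
\end{align*}
Multiply by $k\ee^{2\alpha t_n}$, and use \eqref{decay} and
$\norm{E^n}^2\le\norm{e^{n+1}}^2+\norm{e^n}^2$. This yields
\[
 Y_{n+1}-Y_n\le k\gamma_n(Y_{n+1}+Y_n)+f_n,\qquad
 f_n:=4\mu^{-1}k\,\ee^{2\alpha t_n}\norm{T^{n+\theta}}_*^2 .
\]
Since $(1+x)/(1-x)\le\ee^{4x}$ for $0\le x\le\frac12$, we get
$Y_{n+1}\le\ee^{4k\gamma_n}(Y_n+f_n)$. Iterate from $Y_0=0$.
\end{proof}

We can now prove the main result.

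\begin{theorem}\label{main}
Let $w\in C^{4,3}([0,1],[0,T])$ solve \eqref{pde}--\eqref{bc}, and let $W$ solve
\eqref{scheme} with $\theta\in[\frac12,1]$ and $2k\Lambda^2\le\mu$. Then
\begin{equation}\label{H1}
 \max_{0\le n\le M}\tn{e^n}\le C\tau,\qquad
 \tau:=\min\Big\{\max_{0\le n<M}\norm{T^{n+\theta}},\ \rho\Big\}.
\end{equation}
Consequently, for every $\alpha\ge0$ there is a constant $C_\alpha$, depending on
$w$ and $T$ but not on $h$, $k$ or $\theta$, such that
\begin{equation}\label{SKform}
 \mathcal E_\alpha\le C_\alpha\,\ee^{-2\alpha t_M}\max_{0\le n<M}\norm{T^{n+\theta}}^2 .
\end{equation}
\end{theorem}

\begin{proof}
We may assume that \eqref{split} holds with $\norm{R^n}$, $\sigma_j^n$ and
$\dt\sigma_j^n$ all $O(\tau)$: use Lemma~\ref{consistency} if $\tau=\rho$, and
take $R^n=T^{n+\theta}$, $\sigma_j^n=0$ otherwise. In particular,
$\norm{T^{n+\theta}}_*\le C\tau$. Lemma~\ref{L2} with $\alpha=0$ gives
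\begin{equation}\label{basic}
 \max_n\norm{e^n}^2+k\sum_{n<M}\tn{E^n}^2\le C\tau^2\le C(h+k)^2 .
\end{equation}
By \eqref{norms},
$(h+k)\norm{E^n}_\infty^2\le2\norm{E^n}^2+k\tn{E^n}^2\le C(h+k)^2$, so that
$\norm{E^n}_\infty\le C$.

Let $X=\max_n\tn{e^n}$. Fix $n$, and write $u=w^{n+\theta}$, $E=E^n$ and
$d=\dt e^n$. When Lemma~\ref{galerkin} is applied to $F(u)-F(u-E)$, the
convective term is $(w_d+u-E)E'+u'E$, whose $L^2$-norm is at most $C\tn E$. The
feedback term at the endpoint $j$ is
\[
 G_j(u)-G_j(u-E)=q_j^nE-\frac2{9c_j}(3u-E)E^2,\qquad q_j^n:=G_j'(w^{n+\theta}(j))>0 .
\]
Testing \eqref{error} with $d$ therefore gives
\[
 \norm d^2+\nu\int_0^1E'd'\,dx+\sum_j\big(q_j^nE(j)-\sigma_j^n\big)d(j)
 \le C(\tau+\tn E)\norm d+C\sum_jE(j)^2|d(j)| .
\]
To bound the last sum, note that $h|d(j)|\le\sqrt2\norm d$ and $k|d(j)|\le2X$.
Moreover, $E(j)^2\le3\norm E\,\tn E$ by \eqref{norms}, and $\norm E\le C(h+k)$ by
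\eqref{basic}. Hence
\begin{equation}\label{trick}
 E(j)^2|d(j)|\le C\tn E\,(h+k)|d(j)|\le C\tn E\,(\norm d+X).
\end{equation}
We absorb $\norm d$ by Young's inequality and apply \eqref{identity} to the
forms $\int_0^1v'\chi'dx$ and $v(j)\chi(j)$. The result is
\begin{equation}\label{step}
 \nu\,\dt\norm{(e^n)'}_{L^2}^2
 +\sum_j\Big(q_j^n\,\dt\big[e^n(j)^2\big]-2\sigma_j^n\,\dt e^n(j)\Big)
 \le C\big(\tau^2+\tn{E^n}^2+\tn{E^n}X\big).
\end{equation}

Multiply \eqref{step} by $k$ and sum over $n<m$. By \eqref{basic} and the
Cauchy--Schwarz inequality, the right side is at most $C(\tau^2+\tau X)$. For the
boundary terms we use
\[
 k\sum_{n<m}a^n\,\dt b^n=a^{m-1}b^m-k\sum_{n<m-1}(\dt a^n)\,b^{n+1}\qquad(b^0=0).
\]
The numbers $q_j^n$ and $\dt q_j^n$ are bounded, since they involve only the
smooth function $w$, and $e^n(j)^2\le3\norm{e^n}X\le C\tau X$. The numbers
$\sigma_j^n$ and $\dt\sigma_j^n$ are $O(\tau)$, and $|e^n(j)|\le X$. So both
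boundary sums are $O(\tau X)$, and
\[
 \tn{e^m}^2=\norm{(e^m)'}_{L^2}^2+\sum_je^m(j)^2\le C(\tau^2+\tau X)\qquad(1\le m\le M).
\]
Thus $X^2\le C(\tau^2+\tau X)$, which proves \eqref{H1}.

Finally, $\tau\le C$, so $\mathcal E_\alpha\le X^2+T(X^2+X^4)\le C\tau^2$. As
$t_M=T$, this gives \eqref{SKform} with $C_\alpha=C\ee^{2\alpha T}$.
\end{proof}

The maximum-norm error and the error in the control inputs need no further
estimate.

\begin{corollary}
Under the hypotheses of Theorem~\ref{main}, for $0\le n\le M$,
\[
 \norm{e^n}_\infty+\frac1\nu\sum_j\big|G_j(w(j,t_n))-G_j(W^n(j))\big|
 \le C\big(h^2+(\theta-\tfrac12)k+k^2\big).
\]
\end{corollary}

\begin{proof}
By \eqref{norms} and \eqref{H1}, $\norm{e^n}_\infty\le C\rho$. In particular
$W^n$ is bounded, and $G_j$ is Lipschitz on bounded sets.
\end{proof}

\begin{remark}\label{compare}
We compare \eqref{SKform} with \cite[Theorem~4.1]{SK} term by term.
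\begin{itemize}
\item[(i)] The left side there is at most
$\max\{1,\nu,\frac1{36c_0},\frac1{36c_1}\}\,\mathcal E_\alpha$.
\item[(ii)] The proof there also takes $k$ sufficiently small, in its Gronwall
step. Its conditions on $\alpha$, $c_0$ and $c_1$ are not needed here.
\item[(iii)] The constant there is asserted to be independent of $h$ and $k$. It
depends on $T$, as ours does, because the last step of that proof absorbs
$k\sum_n\ee^{2\alpha t_n}$ into it.
\item[(iv)] The right side there displays the factor
$\norm{W^0}_1^2=\tn{W^0}^2+\sum_jW^0(j)^4$. If $w(\cdot,0)\not\equiv0$, this
factor has a positive limit as $N\to\infty$. Its nonzero values are then bounded
below, so it can be inserted in \eqref{SKform} whenever $W^0\ne0$. On the at most
finitely many meshes where a nonzero datum vanishes at every node, we assert
\eqref{SKform} without the factor. If $w(\cdot,0)\equiv0$, then $W\equiv0$ by
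Lemma~\ref{stability} and $w\equiv0$ by letting $h,k\to0$ in \eqref{H1}, so both
sides vanish.
\end{itemize}
\end{remark}

For fixed $\theta>\frac12$, the quantity $\mathcal E_\alpha$ can be bounded
directly from Lemma~\ref{L2}, and the constant is then uniform in time.

\begin{theorem}\label{uniform}
In addition to the hypotheses of Theorem~\ref{main}, let $\theta>\frac12$ and let
$\alpha\ge0$ satisfy \eqref{admissible}. Then
\[
 \mathcal E_\alpha\le\frac{C_*K}{(2\theta-1)^4}\,\ee^{-2\alpha t_M}\,
 k\sum_{n<M}\ee^{2\alpha t_n}\norm{T^{n+\theta}}_*^2,
\]
where $K$ is as in Lemma~\ref{L2} and $C_*$ depends only on $\mu$, $c_0$ and $c_1$.
\end{theorem}

\begin{proof}
For a seminorm $|\cdot|$ on $H$ and $p\ge1$, let
$S=(\sum_{n<M}\ee^{2\alpha t_n}|e^{n+1}|^p)^{1/p}$. We have
$\theta e^{n+1}=E^n-(1-\theta)e^n$, $e^0=0$ and $\ee^{2\alpha k/p}\le2\theta$.
Minkowski's inequality gives
\[
 \theta(2\theta-1)S=\theta S-2\theta(1-\theta)S
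 \le\Big(\sum_{n<M}\ee^{2\alpha t_n}|E^n|^p\Big)^{1/p}.
\]
Apply this to $\tn v$ with $p=2$ and to $|v(j)|$ with $p=4$. Then use
Lemma~\ref{L2} and $\ee^{2\alpha k}\le2$.
\end{proof}

\begin{remark}
Every rate $\alpha$ allowed in \cite[Theorem~4.1]{SK} satisfies
$\ee^{2\alpha k}\le1+\theta^2\mu k$, so it is admissible once
$\mu k\le2\theta-1$. At $\theta=\frac12$ only $\alpha=0$ is admissible, and this
reflects a property of the scheme. Take $w_d=0$. The derivative of $F$ at $0$ is
then self-adjoint, and testing with $V_i=(-1)^i$ shows that it has an eigenvalue
$\lambda\ge4\nu/h^2$. The Crank--Nicolson multiplier $(2-k\lambda)/(2+k\lambda)$
tends to $-1$ as $h\to0$ with $k$ fixed. So even the linearized scheme has no
decay rate that is uniform in $h$. This lack of damping is well known; see
\cite{EK,Plo} for its long-time effects in other equations.
\end{remark}

\medskip
\noindent\textbf{Concluding Remarks:}
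The error analysis for $\theta\in[\frac12,1]$ comes down to testing the error
equation twice. The first test closes by Lemma~\ref{mono}. In the second, the
nonlinear boundary remainder is quadratic in the error, and the first test has
already made it small enough for \eqref{trick}. We have not addressed the
conditionally stable range $\theta<\frac12$ or the long-time decay of the
discrete solution in $H^1$. Neither is needed for the error estimate.

\end{document}
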